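# Exact tests in elliptical graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the pseudo-deviance of elliptical graphical modelling has a finite-sample null distribution that is free of the unknown shape matrix. For two nested decomposable graphs, this holds for all affine equivariant scatter estimators and all elliptical distributions if and only if the cliques and separators in which the graphs differ satisfy a separation condition. The condition is already necessary for the sample covariance matrix at any single sample size. It holds for every single-edge test. A test of fit of an arbitrary graph is exact in this sense if and only if the graph has no induced path or cycle on four vertices. For all other graphs, the shape persists even in the limit law of the classical deviance at heavy-tailed $t$ distributions. For Tyler's estimator with known centre and any decomposable graph, we obtain the null distribution of the test of fit explicitly to order $1/n$. The same graphs are exact, and the statistic is never Bartlett correctable.

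## 1. Introduction and notation

Decomposable Gaussian graphical models possess an exact theory of testing. Under the null hypothesis, the likelihood ratio of two nested models is a power of a product of independent beta variables, whatever the covariance matrix (Lauritzen, 1996, Section 5.3.3). Vogel & Fried (2011) replace normality by ellipticity, and the sample covariance matrix by an affine equivariant scatter estimator. They prove a chi square limit for the resulting pseudo-deviance and leave its finite-sample behaviour open. Their simulations suggest that Gaussian small-sample corrections carry over to Tyler's estimator. We ask for which graphs the exact theory survives the passage to elliptical distributions.

Two lines of earlier work are close to this question. The first is asymptotic: Vogel & Tyler (2014) extend the chi square limit to non-decomposable graphs, and Porteous (1989) treats the accuracy of the Gaussian approximation. The second rests on invariance. Graphs without an induced path or cycle on four vertices give homogeneous cones (Letac & Massam, 2007), and Draisma et al. (2013) determine the group stabilizing any Gaussian graphical model and note that the deviance is invariant. Andersson & Perlman (1993) develop invariance for lattice conditional independence models. Such arguments give sufficient conditions for exactness. They give no necessary ones, since the Gaussian deviance is exact for all decomposable graphs, homogeneous or not.

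This article gives a necessary and sufficient condition for every nested pair of decomposable graphs, Proposition 3.1. Its sufficiency is an invariance argument in the spirit of Andersson & Perlman (1993). Its necessity, and the results for particular estimators in Section 4, appear to be new.

The following notation is used throughout. Graphs have vertex set $V=\{1,\dots,p\}$, $p\ge2$, and cliques are maximal complete sets. Let $\mathscr S_p^+$ be the positive definite $p\times p$ matrices, and $\mathscr S_p^+(G)$ those with zeros at the missing edges of $G$. Symmetric matrices carry the inner product $\operatorname{tr}(AB)$ and its norm. For $\alpha,\beta\subseteq V$, we write $A_{\alpha,\beta}$ for a submatrix and $\mathbb R^\alpha$ for a coordinate subspace. The Haar probability on the orthogonal group is $dO$. Finally, $F_k$ is the $\chi^2_k$ distribution function, and $\Delta F_k=F_{k+2}-F_k$.

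## 2. The pseudo-deviance and its mean

Let $X_i=\mu+S^{1/2}Z_i$ $(i=1,\dots,n)$, where the $Z_i$ are independent with spherical density $g(\|z\|^2)$. We call $S\in\mathscr S_p^+$ the shape and $g$ the generator. An almost surely positive definite estimator $\hat S_n$ is *affine pseudo-equivariant* if every invertible transformation $x\mapsto Ax+b$ of the data turns it into a multiple of $A\hat S_nA^T$. If the centre is known, we take $\mu=0$ and $b=0$. In either case
$$\hat S_n\propto S^{1/2}WS^{1/2},\qquad \operatorname{tr}W=p,$$
where $W$ is the normalized estimate computed from the $Z_i$. The law of $W$ does not involve $S$, and it is invariant under $W\mapsto OWO^T$ for orthogonal $O$.

Let $h_G(A)$ be the Gaussian maximum likelihood fit of the graph $G$ to the sample covariance $A$. It satisfies
$$\log\det h_G(A)=\min\{\operatorname{tr}(KA)-\log\det K-p:\ K\in\mathscr S_p^+(G)\}.\tag{1}$$
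For graphs $G_0,G_1$ with edge sets $E_0\subsetneq E_1$, the pseudo-deviance is $\hat D_n(G_0,G_1)=n\,d_S(W)$, where
$$d_S(W)=\log\det h_{G_0}(S^{1/2}WS^{1/2})-\log\det h_{G_1}(S^{1/2}WS^{1/2}).$$
This function is scale invariant in $W$. If $G_0=G$ and $G_1$ is complete, we write $\hat D_n(G)$. For a given estimator, generator and sample size, the statistic is *pivotal* if its law is the same for all $S$ with $S^{-1}\in\mathscr S_p^+(G_0)$. An exact test is then obtained by simulating at $S=I$.

For decomposable $G$, let $\zeta_G(\alpha)$ be $1$ if $\alpha$ is a clique, $-k$ if $\alpha$ occurs $k$ times as a separator in a junction tree, and $0$ otherwise. Then
$$\log\det h_G(A)=\sum_\alpha\zeta_G(\alpha)\log\det A_{\alpha,\alpha},\qquad \sum_{\alpha\supseteq\beta}\zeta_G(\alpha)=\mathbf 1(\beta\text{ is complete in }G).\tag{2}$$
The first identity is in Lauritzen (1996, Section 5.3). The second holds because the cliques containing $\beta$ form a subtree, whose edges are the separators containing $\beta$. Put $\zeta_{01}=\zeta_{G_0}-\zeta_{G_1}$, and call $\alpha$ *active* if $\zeta_{01}(\alpha)\ne0$.

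**Proposition 2.1.** *Let $G_0,G_1$ be decomposable and $E|\log\det W|<\infty$. Let $\lambda_k$ be the expected logarithm of the $k$th leading principal minor of $W$, with $\lambda_0=0$. Then, for every $S\in\mathscr S^+_p$,*
$$E\hat D_n(G_0,G_1)=n\{\log\det h_{G_0}(S)-\log\det h_{G_1}(S)\}+n\sum_\alpha\zeta_{01}(\alpha)\lambda_{|\alpha|}.$$

The first term vanishes under the null hypothesis. Thus the null mean never depends on the shape, and an exact Bartlett factor is always available.

## 3. Exact tests

Unlike the mean, the distribution is free of the shape only for special pairs of graphs. The following is our main result.

**Proposition 3.1.** *Let $G_0,G_1$ be decomposable with $E_0\subsetneq E_1$. The following are equivalent.*

(i) *$\hat D_n(G_0,G_1)$ is pivotal for every sample size, every generator and every affine pseudo-equivariant estimator.*

(ii) *For some $n>p$, the statistic $\hat D_n(G_0,G_1)$ based on the sample covariance matrix is pivotal at every finite scale mixture of normal distributions.*

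(iii) *For any two active sets $\alpha,\beta$, every path in $G_0$ from $\alpha\setminus\beta$ to $\beta\setminus\alpha$ meets $\alpha\cap\beta$.*

A graph is *homogeneous*, or trivially perfect, if no four vertices induce a path or a cycle. For tests of fit, decomposability need not be assumed.

**Corollary 3.2.** *Let $G$ be any incomplete graph. For $\hat D_n(G)$, each of (i) and (ii) holds if and only if $G$ is homogeneous.*

Several consequences deserve mention.

(a) Suppose that decomposable $G_0$ and $G_1$ differ by one edge $\{i,j\}$. This edge lies in a unique clique $\gamma$ of $G_1$, and the active sets are $\gamma$, $\gamma\setminus\{i\}$, $\gamma\setminus\{j\}$ and $\gamma\setminus\{i,j\}$. A shortest path violating (iii) would form a chordless cycle of length at least four in $G_1$. Hence every single-edge test is pivotal. By the proof, its law depends on the graphs only through $|\gamma|$.

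(b) Homogeneity of both graphs does not suffice. For $p=4$, $E_0=\{12,13\}$ and $E_1=\{12,13,23,24\}$, both $\hat D_n(G_0)$ and $\hat D_n(G_1)$ are always pivotal. Their difference $\hat D_n(G_0,G_1)$ is not, because $\{1\}$ and $\{2\}$ are active and adjacent in $G_0$.

(c) If (iii) fails, an arbitrarily small contamination destroys the exactness of the classical deviance test. Let $Q$ be a mixture at which (ii) fails, and sample from $(1-\varepsilon)N_p(0,I)+\varepsilon Q$. For a suitable critical value and two suitable null shapes, the difference of the rejection probabilities is a polynomial in $\varepsilon$ of degree at most $n$ that is non-zero at $\varepsilon=1$. It therefore has at most $n$ zeros.

## 4. Examples

Proposition 3.1 allows the generator to vary. We now show that the boundary in Corollary 3.2 is also the boundary for a fixed estimator at a fixed distribution. At heavy tails, the dependence on the shape is a first-order effect.

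**Proposition 4.1.** *Let $G$ be any incomplete graph, and let the data be elliptical $t_\nu$ with $2<\nu<4$ and $S^{-1}\in\mathscr S_p^+(G)$. For the sample covariance matrix, $n^{1-4/\nu}\hat D_n(G)$ converges in distribution. The limit law is the same for all such $S$ if and only if $G$ is homogeneous.*

Next consider Tyler's (1987a) estimator with known centre, the solution, unique up to scale for $n>p$, of
$$\hat V_n=\frac pn\sum_{i=1}^n\frac{X_iX_i^T}{X_i^T\hat V_n^{-1}X_i}.$$
The law of $W$ is now free of $g$. Under (iii), the test is therefore exact over the whole centred elliptical model.

Let $G$ be decomposable with $q\ge1$ missing edges, and let $k_j$ be the number of vertex triples containing exactly $j$ missing edges. Define
$$\omega(S)=\frac12\sum_{\alpha,\beta\neq\emptyset}\zeta_G(\alpha)\zeta_G(\beta)\,|\alpha|\,|\beta|\left\{\operatorname{tr}\big(S_{\alpha,\alpha}^{-1}S_{\alpha,\beta}S_{\beta,\beta}^{-1}S_{\beta,\alpha}\big)-|\alpha\cap\beta|\right\}.$$
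Put $m=np/(p+2)$ and $\tilde D_n=(m/n)\hat D_n(G)$.

The natural benchmark is the distribution function $H_m$ of $m\,d_S(W)$ when $W$ is Wishart with $m$ degrees of freedom and identity scale. It is free of the null shape. Indeed, number the vertices perfectly, and let vertex $j$ have $q_j$ non-adjacent predecessors. Then $\exp\{-d_S(W)\}$ is a product of independent beta variables with parameters $(m-j+1)/2$ and $q_j/2$, taken over all $j$ with $q_j>0$. This classical fact uses only the partitioning properties of the Wishart law, which hold for all real $m>p-1$.

**Proposition 4.2.** *Fix $G$ as above and $S$ with $S^{-1}\in\mathscr S_p^+(G)$, and write $\omega=\omega(S)$. For Tyler's estimator, uniformly in $x$ as $n\to\infty$,*
$$\operatorname{pr}(\tilde D_n\le x)=H_m(x)+m^{-1}(c_1\Delta+c_2\Delta^2+c_3\Delta^3)F_q(x)+o(n^{-1}),\tag{3}$$
*where*
$$c_1=\frac1{p+4}\left\{2k_2+4k_3-\frac{(p^2+2p-2)q}{p+2}\right\},\qquad c_3=\frac{2(k_3+\omega)}{(p+4)^2},$$
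$$c_2=\frac{2(k_3+\omega)}{p+4}-\frac1{p+6}\left\{k_2+3k_3+\omega+\frac{q(3p+2-2q)}{2(p+2)}\right\}.$$

**Corollary 4.3.** *In the setting of Proposition 4.2 the following hold.*

(i) *If $G$ is not homogeneous, then $\hat D_n(G)$ is non-pivotal for all sufficiently large $n$.*

(ii) *The statistic is never Bartlett correctable: for any constants $r_n>0$, which may depend on $S$,*
$$\liminf_{n\to\infty}\ n\sup_x\big|\operatorname{pr}\{r_n\hat D_n(G)\le x\}-F_q(x)\big|>0.$$

(iii) *The p-value computed from (3), with the remainder dropped and $\omega$ replaced by $\omega\{h_G(\hat V_n)\}$, has a distribution function within $o(n^{-1})$ of the uniform one.*

## 5. Numerical example

Suppose that $\tilde D_n$ is referred to the 95% point of the Gaussian law $H_m$. By Proposition 4.2, the size of this test is $0.05-e/n+o(n^{-1})$ for a constant $e$. Table 1 gives $e$ for three graphs. The entries are evaluations of (3), not simulation results. For the path $1-2-3-4$ we have $\omega=\rho^2$, where $\rho=s_{23}(s_{22}s_{33})^{-1/2}$.

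**Table 1.** Second-order terms for Tyler's estimator

| graph | $c_1$ | $c_2$ | $c_3$ | $e$ |
|---|---|---|---|---|
| one missing edge, $p=5$ | $-11/21$ | $-15/154$ | $0$ | $0.177$ |
| star, $p=4$ | $-7/8$ | $-1/4$ | $1/32$ | $0.180$ |
| path, $p=4$ | $-7/8$ | $-2/5+3\rho^2/20$ | $\rho^2/32$ | $0.193-0.013\rho^2$ |

The star and the path have the same Gaussian null distribution, but Tyler's estimator distinguishes them. The constants are small: at $n=100$ the second-order term changes the size by about $0.002$. This helps to explain why Vogel & Fried (2011) saw no discrepancy from the rescaled Gaussian law.

## 6. Conclusion

Under ellipticity, decomposability guarantees a null mean that is free of the shape. Exactness requires the further separation condition of Proposition 3.1. Single-edge tests always meet it, so each such test can be calibrated exactly with Tyler's estimator when the centre is known. For tests of fit of other decomposable graphs, Corollary 4.3 gives a calibration with error $o(n^{-1})$.

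Section 3 and Proposition 4.1 allow an estimated centre, although the pivotal law may then depend on the generator. Proposition 4.2 requires a known centre, a fixed dimension and a saturated alternative. We have not shown that Tyler's statistic is non-pivotal at every $n>p$, or for every nested pair violating the separation condition.

## Appendix. Proofs

Let $v_1,\dots,v_p$ be the columns of $S^{1/2}$. Let $L_\alpha$ be the span of $\{v_i:i\in\alpha\}$, and $P_\alpha$ the orthogonal projection onto it. For a subspace $L$, let $\ell(L,W)$ be the log determinant of the quadratic form $W$ in an orthonormal basis of $L$. For decomposable graphs, (2) gives
$$d_S(W)=d_S(I)+\sum_\alpha\zeta_{01}(\alpha)\,\ell(L_\alpha,W),\tag{4}$$
and $d_S(I)=0$ under the null hypothesis. Throughout, $z\sim N_p(0,I)$.

*Proof of Proposition 2.1.* The eigenvalues of $W$ lie between $p^{1-p}\det W$ and $p$, so each term in (4) is integrable. Orthogonal invariance gives $E\ell(L_\alpha,W)=\lambda_{|\alpha|}$. ∎

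Two lemmas precede the proof of Proposition 3.1.

**Lemma A.1.** *Let $S^{-1}\in\mathscr S_p^+(H)$ for a graph $H$. Let $\mathscr A$ be a family of sets such that $\alpha\cap\beta$ separates $\alpha\setminus\beta$ from $\beta\setminus\alpha$ in $H$ for all $\alpha,\beta\in\mathscr A$. Then some orthogonal $O$ satisfies $OL_\alpha=\mathbb R^\alpha$ for all $\alpha\in\mathscr A$.*

*Proof.* The $v_i$ have Gram matrix $S$. By the global Markov property of $N_p(0,S)$, the orthogonal complements of $L_{\alpha\cap\beta}$ in $L_\alpha$ and in $L_\beta$ are orthogonal to each other. Hence the $P_\alpha$ commute. The product of any subfamily projects onto $L_{\cap\alpha}$ and has trace $|\cap\alpha|$. By inclusion and exclusion, the joint eigenspaces have the same dimensions as for $S=I$. Map them isometrically onto their counterparts. ∎

**Lemma A.2.** *For arbitrary nested graphs, statement (ii) of Proposition 3.1 implies that $d_S(W)$ and $d_I(W)$ have the same law for every null shape $S$ and every orthogonally invariant random $W\in\mathscr S_p^+$.*

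*Proof.* For bounded continuous $\varphi$, put
$$\psi(W)=\int\big[\varphi\{d_S(OWO^T)\}-\varphi\{d_I(OWO^T)\}\big]\,dO.$$
This is a bounded, continuous, scale invariant function of the eigenvalues. We must show that $\psi=0$.

Let $\hat\Sigma_n$ be the sample covariance matrix. Under the mixture $\sum_{j=1}^n\pi_jN_p(0,r_jI)$, the expectation $E\psi(\hat\Sigma_n)$ is a homogeneous polynomial of degree $n$ in $\pi$, and it vanishes by (ii). The coefficient of $\pi_1\cdots\pi_n$ shows that $E\psi(\hat\Sigma_n)=0$ for independent $X_i\sim N_p(0,r_iI)$.

Let $r_{p+1},\dots,r_n\to0$. Then $E\psi(Z^TCZ)=0$, where $Z$ is a $p\times p$ standard normal matrix and
$$C=R^{1/2}(I-n^{-1}1_p1_p^T)R^{1/2}\in\mathscr S_p^+,\qquad R=\operatorname{diag}(r_1,\dots,r_p).$$
The matrix $Z^TCZ$ has the eigenvalues of $C^{1/2}ZZ^TC^{1/2}$. So $\psi$ has mean zero under the Wishart law with $p$ degrees of freedom whose scale is any orthogonal conjugate of $C$.

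The $k$th elementary symmetric function of the eigenvalues of $C$ is $1-k/n$ times that of $r_1,\dots,r_p$. As the $r_j$ vary, these conjugates therefore cover an open set. Completeness of the Wishart exponential family gives $\psi=0$. ∎

*Proof of Proposition 3.1.* Under (iii), Lemma A.1 and (4) give $d_S(W)=d_I(OWO^T)$, which proves (i). Clearly (i) implies (ii). We assume that (ii) holds and (iii) fails, and derive a contradiction in four steps.

*Step 1: a one-parameter family of shapes.* Among all pairs of active sets and all paths violating (iii), choose $\alpha,\beta$ and a path $i_0,\dots,i_k$ of minimal length. Its ends are $a=i_0\in\alpha\setminus\beta$ and $b=i_k\in\beta\setminus\alpha$. By minimality, its interior vertices lie outside $\alpha\cup\beta$.

An active set $\gamma$ containing an interior vertex contains both $a$ and $b$. For if $a\notin\gamma$, say, a proper initial segment of the path violates (iii) for $\alpha,\gamma$.

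Let $H$ be the graph on $V$ consisting of the edges of the path. For $0<\rho<1$, let $S$ have entries $\rho^{|u-u'|/k}$ at the positions $(i_u,i_{u'})$ and agree with $I$ elsewhere. Then $S^{-1}\in\mathscr S_p^+(H)\subseteq\mathscr S_p^+(G_0)$, and $v_a,v_b$ are unit vectors with inner product $\rho$.

The sets $\bar\gamma=\gamma\cup\{a,b\}$, for active $\gamma$, together with $\{a,b\}$, satisfy the hypothesis of Lemma A.1 in $H$. Indeed, a violating path would avoid $a$ and $b$, and so would be a shorter violation of (iii). After a rotation we may thus assume that $L_{\bar\gamma}=\mathbb R^{\bar\gamma}$ and $L_{\{a,b\}}=\mathbb R^{\{a,b\}}$.

If an active $\gamma$ does not contain both ends, it contains no interior vertex. Then $L_{\gamma\setminus\{a,b\}}$ is the orthogonal complement of $L_{\{a,b\}}$ in $L_{\bar\gamma}$, and so equals $\mathbb R^{\gamma\setminus\{a,b\}}$.

*Step 2: a moment criterion.* Take $W=I+tzz^T$, so that $\ell(L_\gamma,W)=\log(1+t\|P_\gamma z\|^2)$. Put
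$$x=(v_a^Tz)^2,\quad y=(v_b^Tz)^2,\quad r=z_a^2+z_b^2,\quad w_c=z_c^2\ \ (c\ne a,b),\quad w_\gamma=\sum_{c\in\gamma\setminus\{a,b\}}w_c.$$
By Step 1, $\|P_\gamma z\|^2-w_\gamma$ equals $0$, $x$, $y$ or $r$ according as $\gamma\cap\{a,b\}$ is $\emptyset$, $\{a\}$, $\{b\}$ or $\{a,b\}$. Hence $d_S(W)=f(tx,ty,tr,tw)$, where
$$f=f_0(r,w)+f_a(x,w)+f_b(y,w),\qquad f_a=\sum_{\gamma\ni a,\ \gamma\not\ni b}\zeta_{01}(\gamma)\log\frac{1+x+w_\gamma}{1+w_\gamma},$$
and $f_b$ is defined symmetrically.

By Lemma A.2, the moments of $d_S(W)$ are free of $\rho$. We may differentiate them at $t=0+$, since all derivatives are bounded by polynomials in $\|z\|$ for $0\le t\le1$. So, for each positive integer $h$, every homogeneous part of the Taylor series of $f^h$ has an expectation free of $\rho$.

In polar coordinates, $E(x^iy^{i'}r^u)$ is a constant multiple of $E(x^iy^{i'})$. The latter is a polynomial in $\rho^2$ of degree $\min(i,i')$, and $E(x^2y^2)=9+72\rho^2+24\rho^4$.

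Suppose that every monomial of $f^h$ divisible by $xy$ has degree at least $e$ in $(r,w)$. Suppose also that the part of degree $e$ in the coefficient of $x^2y^2$ is a polynomial $R(w)$. Then the expectation of the homogeneous part of degree $e+4$ has $\rho^4$-coefficient $24ER(w)$. It thus suffices to find $h$ and $e$ with $ER(w)\ne0$.

*Step 3: the leading terms of $f_a$ and $f_b$.* For $\delta\subseteq V\setminus\{a,b\}$, let $\chi_i(\delta)$ indicate that $\delta\cup\{a\}$ is complete in $G_i$ while $\delta\cup\{a,b\}$ is not. By (2),
$$\sigma(\delta):=\sum_{\gamma\supseteq\delta\cup\{a\},\ \gamma\not\ni b}\zeta_{01}(\gamma)=\chi_0(\delta)-\chi_1(\delta).$$
If $\gamma$ is maximal among the active sets containing $a$ but not $b$, then $\sigma(\gamma\setminus\{a\})\ne0$. Let $j$ be the least size of a set with $\sigma(\delta)\ne0$.

In $f_a$, the coefficient of any monomial in $w$ with support $\delta$ is a multiple of $\sigma(\delta)$. Consequently
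$$f_a=g_j(x)\Phi_a(w)+\text{terms of degree}>j\text{ in }w,\qquad \Phi_a(w)=\sum_{|\delta|=j}\sigma(\delta)\prod_{c\in\delta}w_c.$$
Here $g_0(x)=\log(1+x)$, and $g_j(x)=(-1)^{j-1}(j-1)!\{(1+x)^{-j}-1\}$ for $j\ge1$. The coefficient of $x^2$ is non-zero in both $g_j$ and $g_j^2$. Likewise, $f_b$ has leading term $g_l(y)\Phi_b(w)$, with $\Phi_b$ of degree $l$.

Call a non-zero polynomial *one-signed* if its non-zero coefficients share a sign. If $\{a,b\}\notin E_1$, then $\chi_0\le\chi_1$, so $\Phi_a$ is one-signed, and so is $\Phi_b$. If $\{a,b\}\in E_1\setminus E_0$, then $\Phi_a=\Phi_b=1$.

Now let $\{a,b\}\in E_0$. By (2), $f_0$ has no constant or linear term. Let $\pi_i(a)$ be the set of vertices other than $a,b$ that are adjacent to $a$ but not to $b$ in $G_i$, and define $\pi_i(b)$ symmetrically. Then $\chi_i(\delta)=1$ exactly when $\delta\cup\{a\}$ is complete in $G_i$ and $\delta$ meets $\pi_i(a)$. There are two possibilities.

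- If $\pi_0(a)=\pi_1(a)$, then $\chi_0\le\chi_1$, so $\Phi_a$ is one-signed, and $j\ge2$.
- Otherwise $j=1$, and $\Phi_a$ involves only the variables indexed by $\pi_0(a)\cup\pi_1(a)$.

The same holds for $b$. Since $E_0\subseteq E_1$, the sets $\pi_0(a)\cup\pi_1(a)$ and $\pi_0(b)\cup\pi_1(b)$ are disjoint.

*Step 4: the contradiction.* Up to exchanging $a$ and $b$, three cases remain.

*Both $\Phi_a$ and $\Phi_b$ are one-signed.* Take $h=2$ and $e=j+l$. Then $R$ is a non-zero multiple of $\Phi_a\Phi_b$, and $ER\ne0$.

*$\{a,b\}\in E_0$, $j=1$ and $l\ge2$.* Take $h=3$ and $e=2+l$. The terms $f_af_b^2$ and $f_0f_af_b$ have degree at least $3+l$ in $(r,w)$. So $R$ is a non-zero multiple of $\Phi_a^2\Phi_b$, and $ER\ne0$ because $\Phi_b$ is one-signed.

*$\{a,b\}\in E_0$ and $j=l=1$.* Now $\Phi_a$ and $\Phi_b$ are independent. Let $h_a=1$ if $E\Phi_a\ne0$ and $h_a=2$ otherwise, and define $h_b$ likewise. Take $h=e=h_a+h_b$. Terms containing $f_0$ have degree greater than $e$. Writing $[x^2]$ for coefficient extraction, we get
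$$ER=\sum_{i=1}^{h-1}\binom hi\,[x^2]g_1^{\,i}\ [y^2]g_1^{\,h-i}\ E\Phi_a^{\,i}\ E\Phi_b^{\,h-i}.$$
The terms with $i<h_a$ or $h-i<h_b$ vanish. The remaining term, $i=h_a$, does not. ∎

From now on $G_0=G$, the graph $G_1$ is complete, and $S^{-1}\in\mathscr S_p^+(G)$. Let $\mathscr T$ be the span of the matrices $v_iv_j^T+v_jv_i^T$ with $i=j$ or $\{i,j\}$ an edge. It contains $I$. Let $\Pi$ be the projection onto its $q$-dimensional orthogonal complement, and put $A_{\mathscr T}=A-\Pi A$. By (1),
$$d_S(W)=\min_{K\in\mathscr T\cap\mathscr S_p^+}\{\operatorname{tr}(KW)-\log\det K-p\}-\log\det W.$$
This function is non-negative and vanishes exactly when $W^{-1}\in\mathscr T$. By the implicit function theorem, the minimizer at $W=I+A$ is smooth near $A=0$ and equals $I-A_{\mathscr T}+O(\|A\|^2)$. Therefore
$$d_S(I+A)=\tfrac12\|\Pi A\|^2+\tfrac13(\operatorname{tr}A_{\mathscr T}^3-\operatorname{tr}A^3)+O(\|A\|^4).\tag{5}$$

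A non-homogeneous graph has an edge $\{a,b\}$ such that each end has a further neighbour not adjacent to the other end. For such an edge, put $S_\rho=I+\rho(e_ae_b^T+e_be_a^T)$, $0\le\rho<1$, where the $e_i$ are the coordinate vectors.

**Lemma A.3.** *For $S=S_\rho$ and every $s>0$, the quantity $E\exp\{-s\|\Pi(zz^T)\|^2\}$ is strictly increasing in $\rho$.*

*Proof.* Here $v_c=e_c$ for $c\ne a,b$. The range of $\Pi$ is spanned by two kinds of matrices. The first are $e_ce_{c'}^T+e_{c'}e_c^T$, for distinct non-adjacent $c,c'\notin\{a,b\}$. The second are $e_cv^T+ve_c^T$, for $c\notin\{a,b\}$ and $v\in\mathbb R^{\{a,b\}}$ orthogonal to those of $v_a,v_b$ that belong to neighbours of $c$.

Choose unit vectors $u_a\perp v_a$ and $u_b\perp v_b$ in that plane. Then
$$\tfrac12\|\Pi(zz^T)\|^2=R_0+(z_a,z_b)\,N\,(z_a,z_b)^T,\qquad N=R_au_au_a^T+R_bu_bu_b^T+R_1I_2.$$
The non-negative variables $R_0,R_1,R_a,R_b$ depend only on the other coordinates of $z$, and not on $\rho$. In particular $R_a$ is the sum of $z_c^2$ over the further neighbours of $a$ not adjacent to $b$, so $R_a,R_b>0$ almost surely.

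The trace of $N$ is free of $\rho$, and $\det N=R_1^2+R_1(R_a+R_b)+R_aR_b(1-\rho^2)$. Hence the conditional Laplace transform $e^{-2sR_0}\det(I_2+4sN)^{-1/2}$ is strictly increasing in $\rho$. ∎

*Proof of Corollary 3.2.* Let $G$ be non-homogeneous. By (5), $t^{-2}d_S(I+tzz^T)\to\|\Pi(zz^T)\|^2/2$ as $t\to0$. Lemmas A.2 and A.3 show that (ii) fails, and hence so does (i).

A homogeneous graph is decomposable, so it remains to check (iii). Its cliques and separators are intersections of cliques. Suppose that two of them, $\alpha$ and $\beta$, violate (iii), and take a shortest violating path $i_0,\dots,i_k$. This path is induced, and $i_1\notin\alpha$.

Some clique contains $\alpha$ but not $i_1$. By maximality, it contains a neighbour $c$ of $i_0$ not adjacent to $i_1$. If $k=1$, the same argument for $\beta$ supplies a neighbour $i_2\neq i_0$ of $i_1$ not adjacent to $i_0$. In all cases, $c,i_0,i_1,i_2$ induce a path or a cycle, which is impossible. ∎

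*Proof of Proposition 4.1.* Write $Z_1=R^{1/2}z$, where $R$ is independent of $z$ and $\operatorname{pr}(R>t)\sim Ct^{-\kappa}$ with $\kappa=\nu/2\in(1,2)$. Let $I+A_n$ be the sample covariance matrix of the $Z_i$ divided by $ER$. Estimating the mean contributes only $O_P(n^{-1})$.

By the multivariate stable limit theorem (Rvačeva, 1962), $n^{1-1/\kappa}A_n$ converges to a stable matrix $\Xi$. Its Lévy measure is proportional to the image of $t^{-\kappa-1}dt\otimes N_p(0,I)$ under $(t,z)\mapsto tzz^T$. By (5), the statistic converges to $\|\Pi\Xi\|^2/2$.

The tail of the norm of a stable vector is asymptotic to that of its Lévy measure (Samorodnitsky & Taqqu, 1994, Section 4.4). Thus
$$t^\kappa\operatorname{pr}(\|\Pi\Xi\|>t)\to C'E\|\Pi(zz^T)\|^\kappa,$$
with $C'>0$ free of $S$. Since $y^{\kappa/2}$ is proportional to $\int_0^\infty(1-e^{-sy})s^{-1-\kappa/2}ds$, Lemma A.3 shows that this limit decreases strictly along $S_\rho$. The homogeneous case follows from Corollary 3.2. ∎

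Proposition 4.2 requires a second-order comparison of Tyler's estimator with the Wishart law. For traceless symmetric $A$, put $t_k=\operatorname{tr}A^k$, and let $\mathscr B_n$ be the ball $\|A\|\le n^{-1/2}\log n$. If $I+A$ is a Wishart matrix with $m$ degrees of freedom and identity scale, normalized to trace $p$, then $A$ has density proportional to $\det(I+A)^{(m-p-1)/2}$. It lies outside $\mathscr B_n$ with probability $o(n^{-1})$.

**Lemma A.4.** *For Tyler's estimator, the law of $A=W-I$ is within $o(n^{-1})$ in total variation of the law on $\mathscr B_n$ with density proportional to*
$$\det(I+A)^{(m-p-1)/2}\exp\{m(a_1t_3+a_2t_4+a_3t_2^2)\},$$
*where*
$$a_1=\frac1{3(p+4)},\qquad a_2=-\frac{p^2+12p+40}{4(p+4)^2(p+6)},\qquad a_3=\frac{p^3+12p^2+48p+48}{4p(p+2)(p+4)^2(p+6)}.$$

*Proof.* Take $S=I$ and $\det\hat V_n=1$. Constants depend only on $p$. The directions $x_i=Z_i/\|Z_i\|$ are uniform on the sphere. Matrices with $|\det\Gamma|=1$ act on the sphere by $\Gamma\cdot x_i=\Gamma x_i/\|\Gamma x_i\|$. Put $u_i=\hat V_n^{-1/2}\cdot x_i$, so that $\sum u_iu_i^T=(n/p)I$.

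*Step 1: tail bounds.* For an $n$-tuple $y$ of unit vectors, let
$$N(y)=n^{-1/2}\Big\|\sum_i\big(y_i^{\otimes8}-Ex_1^{\otimes8}\big)\Big\|.$$
This controls the empirical means of all even polynomials of degree at most eight. By Hoeffding's inequality, $N(x)$ has sub-Gaussian tails, uniformly in $n$.

For traceless symmetric $Y$, let $\Lambda_y(Y)=(p/2)\sum\log(y_i^Te^Yy_i)$. This function is convex along lines through the origin. For $\|Y\|\le1$,
$$\Lambda_y(Y)=\frac p2\sum y_i^TYy_i+\frac m4\|Y\|^2+O\{n^{1/2}N(y)\|Y\|^2+n\|Y\|^3\}.\tag{6}$$
The matrix $-\log\hat V_n$ minimizes $\Lambda_x$ (Tyler, 1987b), and the linear term of $\Lambda_x$ is $O\{n^{1/2}N(x)\|Y\|\}$. By convexity, $\|\log\hat V_n\|\le Cn^{-1/2}N(x)$ whenever $n^{-1/2}N(x)$ is below a small constant.

It follows that $N(u)\le C'N(x)$. In the remaining case this bound is trivial, since $N(u)=O(n^{1/2})$. So $N(u)$ also has sub-Gaussian tails. The event $\mathscr E=\{N(u)\le\log n\}$ is invariant under the group and has probability $1-o(n^{-1})$.

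*Step 2: conditioning on the orbit.* We use the classical conditional density of a transformation model (Barndorff-Nielsen, 1980). The Jacobian of the action is $J(\Gamma,x)=\prod\|\Gamma x_i\|^{-p}$. Let $\bar J(x)=\int J(\Gamma,x)\,d\Gamma$, with $d\Gamma$ Haar measure. The group is unimodular, so $\bar J(\Gamma\cdot x)=\bar J(x)/J(\Gamma,x)$.

Substituting $y=\Gamma\cdot x$ shows that the following operation preserves the law of $x$ on any invariant set where $\bar J<\infty$: replace $x$ by $\Gamma\cdot x$, with $\Gamma$ drawn from the density $J(\Gamma,x)/\bar J(x)$. By right invariance, we may start from $u$ instead of $x$. The resulting estimate is $\Gamma\Gamma^T$.

Write $\Gamma=e^{Y/2}O$. Given $u$, the matrix $Y$ has density proportional to $\int\exp\{-\Lambda_u(O^TYO)\}\,dO$, times a Jacobian lying between $1$ and $e^{C\|Y\|}$. The linear term in (6) vanishes for $y=u$. On $\mathscr E$, convexity gives $\Lambda_u(Y)\ge m\varepsilon_n\|Y\|/8$ for $\|Y\|\ge\varepsilon_n=n^{-1/2}(\log n)/2$ and large $n$. Hence $\bar J<\infty$ on $\mathscr E$, and the conditional probability that $A\notin\mathscr B_n$ is uniformly $O(n^{-2})$.

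In terms of $I+A=pe^Y/\operatorname{tr}e^Y$, the invariant measure is proportional to $\det(I+A)^{-(p+1)/2}dA$. The conditional density of $A$ is therefore proportional to
$$\det(I+A)^{(n-p-1)/2}\int\prod_i(1+\xi_i)^{-p/2}\,dO,\qquad \xi_i=u_i^TO^TAOu_i.\tag{7}$$

*Step 3: expansion.* Put $\xi=x_1^TAx_1$. We have $\sum\xi_i=0$ and $\int\xi_i^k\,dO=E\xi^k$. Expand the logarithm of the integrand in (7) to fourth order in $A$. On $\mathscr E$ and $\mathscr B_n$, this expansion differs from its $O$-average by
$$\frac p4\sum(\xi_i^2-E\xi^2)+O(n^{-1}\log^4n)=O(n^{-1/2}\log^3n).$$
The difference has $O$-average zero. So the integral in (7) equals
$$\exp\left\{\frac{np}2\left(\frac{E\xi^2}2-\frac{E\xi^3}3+\frac{E\xi^4}4\right)\right\}\left\{1+\frac{np^2}{32}Q_u(A)+O(n^{-3/2}\log^9n)\right\},$$
where $Q_u(A)=n^{-1}\int\{\sum(\xi_i^2-E\xi^2)\}^2dO$. This is a quartic form with coefficients $O\{N(u)^2\}$. After normalization, the conditional density is affine in $Q_u$ up to the same error. Averaging over $u$ thus replaces $Q_u$ by $E(Q_u\mid\mathscr E)$.

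To find the limit of this average, let
$$\psi_A(y)=(y^TAy)^2-E\xi^2-\frac4{p+4}\left(y^TA^2y-\frac{t_2}p\right).$$
On the sphere, $\psi_A$ is orthogonal to all polynomials of degree at most two. Tyler's equation gives $\sum\{(u_i^TAu_i)^2-E\xi^2\}=\sum\psi_A(u_i)$.

By this orthogonality, $E\psi_A(\Gamma\cdot x_1)=E\{\psi_A(x_1)\|\Gamma^{-1}x_1\|^{-p}\}$ has derivative zero at $\Gamma=I$. A Taylor expansion in $\Gamma=\hat V_n^{-1/2}$ then gives, for fixed $A$,
$$n^{-1/2}\sum\psi_A(u_i)=n^{-1/2}\sum\psi_A(x_i)+o_P(1).$$
Step 1 supplies uniform integrability, and the law of $u$ is orthogonally invariant. Hence $E(Q_u\mid\mathscr E)$ converges coefficientwise to $Q(A)=E\psi_A(x_1)^2$. Replacing it by $Q$ costs $o(n^{-1})$, since $n\|A\|^4$ has mean $O(n^{-1})$ on $\mathscr B_n$.

The moments of the uniform distribution give
$$E\xi^2=\frac{2t_2}{p(p+2)},\quad E\xi^3=\frac{8t_3}{p(p+2)(p+4)},\quad E\xi^4=\frac{48t_4+12t_2^2}{p(p+2)(p+4)(p+6)},$$
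$$Q(A)=E\xi^4-(E\xi^2)^2-\frac{32(t_4-t_2^2/p)}{p(p+2)(p+4)^2}.$$
Since $n-m=2m/p$, the logarithm of the ratio to the Wishart density is, up to a constant and negligible terms,
$$m\left\{\frac1p\left(-\frac{t_2}2+\frac{t_3}3-\frac{t_4}4\right)+\frac{p+2}2\left(\frac{E\xi^2}2-\frac{E\xi^3}3+\frac{E\xi^4}4\right)+\frac{p(p+2)}{32}Q(A)\right\}.$$
The terms linear in $t_2$ cancel, and the others have coefficients $a_1,a_2,a_3$. ∎

*Proof of Proposition 4.2.* *Step 1: form of the expansion.* Near $0$ in the traceless symmetric matrices, $d_S(I+A)$ is non-negative and vanishes on a submanifold of codimension $q$. By (5), its Hessian has rank $q$. The Morse–Bott lemma gives smooth coordinates $A'=A+O(\|A\|^2)$ in which $d_S=\|\Pi A'\|^2/2$.

Consider the Wishart law and the law of Lemma A.4. Under either, Taylor expansion shows that $(m/2)^{1/2}A'$ has density $\phi\,(1+m^{-1/2}\pi_1+m^{-1}\pi_2)$, up to $o(m^{-1})$ in $L^1$. Here $\phi$ is the standard normal density, $\pi_1$ and $\pi_2$ are polynomials, and $\pi_1$ is odd.

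The odd term does not affect the law of $m\,d_S$. So the two laws of $m\,d_S$ differ by $m^{-1}$ times a fixed finite combination of the laws $\chi^2_{q+2j}$, up to $o(m^{-1})$ in total variation. We identify this combination by its Laplace transform.

*Step 2: the Laplace transform.* Fix $s\ge0$ and put $\eta=(1+2s)^{-1}-1$. The transform of $\Delta^jF_q$ is $(1+2s)^{-q/2}\eta^j$. Let $U=(m/2)^{1/2}A$, $T=\operatorname{tr}U^3$ and $T_G=\operatorname{tr}U_{\mathscr T}^3$. Let $E_\eta$ refer to the centred Gaussian law on traceless symmetric matrices with covariance operator $\mathrm{Id}+\eta\Pi$.

By (5), the Wishart law tilted by $\exp(-sm\,d_S)$ has, relative to this Gaussian law, the density
$$1+\frac{2^{3/2}}{m^{1/2}}\,\frac{T+\eta T_G}{6(1+\eta)},$$
up to terms of order $m^{-1}$. Under the tilted law, the exponential factor of Lemma A.4 therefore has mean $1+\Psi(\eta)/m+o(m^{-1})$, where
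$$\Psi(\eta)=\frac{4a_1}{3(1+\eta)}E_\eta\{T(T+\eta T_G)\}+4a_1^2E_\eta T^2+4a_2E_\eta\operatorname{tr}U^4+4a_3E_\eta(\operatorname{tr}U^2)^2.$$
The combination sought is thus $\{\Psi(\Delta)-\Psi(0)\}F_q$.

*Step 3: contractions.* Comparing (4) with (5), order by order, gives
$$\sum_\alpha\zeta_G(\alpha)P_\alpha=I,\qquad A_{\mathscr T}=\sum_\alpha\zeta_G(\alpha)P_\alpha AP_\alpha,\qquad \operatorname{tr}A_{\mathscr T}^3=\sum_\alpha\zeta_G(\alpha)\operatorname{tr}\{(P_\alpha A)^3\}.\tag{8}$$
Take an orthonormal basis $(B_i)$ of the traceless symmetric matrices whose first $q$ members span the range of $\Pi$. For symmetric $X$,
$$\sum_iB_iXB_i=\frac{X+(\operatorname{tr}X)I}2-\frac Xp,$$
$$\sum_{i\le q}B_iXB_i=\frac12\Big\{\Pi X+(\operatorname{tr}X)I-\sum_\alpha\zeta_G(\alpha)\operatorname{tr}(P_\alpha X)P_\alpha\Big\}.$$
The second identity follows from (8), because the corresponding sum over the symmetric matrices supported on $L_\alpha$ is $\{P_\alpha XP_\alpha+\operatorname{tr}(P_\alpha X)P_\alpha\}/2$.

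Each $P_\alpha$ occurring here lies in $\mathscr T$. So the second sum equals $X/2$ when $\Pi X=X$, and
$$M:=\sum_{i\le q}B_i^2=\tfrac12\Big\{pI-\sum_\alpha\zeta_G(\alpha)|\alpha|P_\alpha\Big\}\in\mathscr T.$$
Let $M_0$ be the traceless part of $M$, and put $\tau=\|M_0\|^2=\operatorname{tr}M^2-q^2/p$.

Let $\theta_h$ be the sum of $\{\operatorname{tr}(B_iB_jB_k)\}^2$ over all triples whose first $h$ indices are at most $q$. Parseval's identity gives
$$\sum_k\{\operatorname{tr}(B_iB_jB_k)\}^2=\tfrac12\operatorname{tr}(B_i^2B_j^2+B_iB_jB_iB_j)-\mathbf 1(i=j)/p,$$
and hence
$$\theta_1=\frac{q(p+4)(p-2)}{4p},\qquad \theta_2=\frac12\operatorname{tr}M^2+\frac q4-\frac qp.$$

The inner product of the symmetric tensors of $T$ and $T_G$ is $\theta_0-3\theta_1+3\theta_2-\theta_3$. By the last identity in (8) and orthogonal invariance, it depends only on the sizes $|\alpha|$. So $3\theta_2-\theta_3$ is free of $S$.

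At $S=I$, we may take $B_1,\dots,B_q$ to be the matrices $(e_ie_j^T+e_je_i^T)/\sqrt2$ of the missing edges. This gives $\operatorname{tr}M^2=(q+k_2+3k_3)/2$ and $\theta_3=3k_3/4$. The trace in the definition of $\omega$ is $\operatorname{tr}(P_\alpha P_\beta)$, so for general $S$,
$$\operatorname{tr}M^2=\tfrac12(q+k_2+3k_3+\omega),\qquad \theta_3=\tfrac34(k_3+\omega).$$

*Step 4: Gaussian moments.* Contracting two indices of the tensors of $T$ and $T_G$ with the covariance gives $\eta M_0$ and $-M_0$, respectively. Both lie in $\mathscr T$. Wick's formula now yields
$$E_\eta T^2=6(\theta_0+3\theta_1\eta+3\theta_2\eta^2+\theta_3\eta^3)+9\tau\eta^2,$$
$$E_\eta TT_G=6(\theta_0-3\theta_1+3\theta_2-\theta_3)-9\tau\eta,$$
$$(E_\eta-E_0)\operatorname{tr}U^4=q(2p+3-6/p)\eta+(2\operatorname{tr}M^2+q/2)\eta^2,$$
$$(E_\eta-E_0)(\operatorname{tr}U^2)^2=q(p^2+p+2)\eta+q(q+2)\eta^2.$$
The first term of $\Psi$ reduces to $8a_1\{\theta_0+(3\theta_2-\theta_3)\eta+\theta_3\eta^2\}$. Thus $\Psi(\eta)-\Psi(0)=c_1\eta+c_2\eta^2+c_3\eta^3$, with
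$$c_1=8a_1(3\theta_2-\theta_3)+72a_1^2\theta_1+4a_2q(2p+3-6/p)+4a_3q(p^2+p+2),$$
$$c_2=8a_1\theta_3+72a_1^2\theta_2+36a_1^2\tau+a_2(8\operatorname{tr}M^2+2q)+4a_3q(q+2),\qquad c_3=24a_1^2\theta_3.$$
Substituting the values from Lemma A.4 and Step 3 gives the stated coefficients. ∎

*Proof of Corollary 4.3.* Part (i): For $S=S_\rho$, the difference $\operatorname{tr}(P_\alpha P_\beta)-|\alpha\cap\beta|$ equals $\rho^2$ if one set meets $\{a,b\}$ in $\{a\}$ and the other in $\{b\}$. Otherwise it is zero. By (2), $\sum_{\alpha\ni a,\,\alpha\not\ni b}\zeta_G(\alpha)|\alpha|$ is the number $n_a\geq1$ of further neighbours of $a$ not adjacent to $b$. Hence $\omega(S_\rho)=n_an_b\rho^2$, and $c_3$ varies with $\rho$. The functions $\Delta^jF_q$ are linearly independent, so the claim follows from (3).

Part (ii): The coefficients satisfy
$$c_2-(p+4)c_3=-\frac1{p+6}\left\{2\tau+\frac{(p+4)q^2}{p(p+2)}+\frac{(p-2)q}{2(p+2)}\right\}<0,$$
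so $c_2$ and $c_3$ never both vanish. By the expansion of Box (1949), $H_m-F_q$ is a multiple of $m^{-1}\Delta F_q$, up to $O(m^{-2})$.

Suppose the error were $o(n^{-1})$ along a subsequence. Then $r_nn/m=1+O(n^{-1})$ along it. Since $xF_q'(x)=-(q/2)\Delta F_q(x)$, such a rescaling changes only the coefficient of $\Delta F_q$. Linear independence would force $c_2=c_3=0$.

Part (iii): The map $\omega\circ h_G$ is smooth and scale invariant. By Lemma A.4, the estimate of $\omega$ has error $O(n^{-1/2}\log n)$ with probability $1-o(n^{-1})$. On that event, the estimated distribution function is uniformly within $o(n^{-1})$ of the true one. By (3), any jumps of the latter are $o(n^{-1})$. The probability integral transform completes the proof. ∎
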